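# Weak-noise interval correlations in neural oscillators with adaptation on many time scales

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptation currents often decay on several time scales or as a power law, whereas the formulas that link interspike interval correlations to the phase-response curve (PRC) assume a single exponential. We remove this restriction for stably and tonically firing integrate-and-fire neurons with spike-triggered adaptation. For a broad class of integrable adaptation kernels, and Gaussian noise with bounded spectrum, we prove that the measured serial correlations have an explicit weak-noise limit. For white noise, a type I PRC and positive mixtures of exponential currents, we determine exactly which limits occur. They are the negative superpositions of geometric sequences, at most one of them alternating, that satisfy two explicit inequalities. With two or more time scales, every odd lag is then anticorrelated, and positive correlations are confined to an initial block of even lags, which can have any length. In the leaky model, the kernel $(1+t/\tau)^{-\beta}$ gives correlations of order $k^{-\beta}$ at lag $k$ if $\beta>1$. If $0<\beta<1$ and a cutoff is removed at fixed firing rate, the order is $k^{2\beta-3}$. Finally, a decreasing kernel that is not a mixture of exponentials can make adjacent intervals of a type I neuron positively correlated.

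**Keywords:** spike-frequency adaptation, multiple time scales, power-law adaptation, serial correlation coefficient, phase-response curve, moment sequence

## 1 Introduction

A neuron that adapts carries a trace of its earlier spikes, so its interspike intervals (ISIs) depend on each other. This dependence is measured by the serial correlation coefficient (SCC) $\rho_k$, the correlation between two ISIs at lag $k$. It affects the variability of spike counts and the transmission of slow signals (Ratnam and Nelson, 2000; Chacron et al., 2004).

Schwalger and Lindner (2013) expressed the SCC through the *phase-response curve* (PRC). For a tonically firing neuron with weak white noise and one exponential spike-triggered current, they obtained by linearization

$$\rho_k=-\frac{\alpha(1-\alpha^2\vartheta)(1-\vartheta)}{1+\alpha^2-2\alpha^2\vartheta}\,(\alpha\vartheta)^{k-1}.\tag{1}$$

Here $\alpha$ is the decay factor of the current over one period, and $\vartheta$ is determined by an integral of the PRC. For a type I (non-negative) PRC, Eq. (1) gives $\rho_1<0$. The later coefficients then stay negative, vanish, or alternate forever.

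The geometric form persists with subthreshold adaptation (Shiau et al., 2015), and it also arises to first order in the adaptation strength (Urdapilleta, 2011). Ramlow and Lindner (2021) added Ornstein–Uhlenbeck noise and found a sum of two geometric sequences. All of these theories have one adaptation time constant. Cortical neurons, however, adapt over a wide range of time scales (Lundstrom et al., 2008; Pozzorini et al., 2013). For such cells there is a quasi-renewal approximation of population spectra (Deger et al., 2014), and Braun et al. (2017) computed $\rho_1$ numerically for one adaptation variable with power-law decay. Schwalger and Lindner named the extension of Eq. (1) to several time scales as an open problem, and we know of no solution.

In this article we give that extension as a limit theorem, which also allows colored noise. Our main result characterizes all weak-noise correlation sequences of white-noise-driven type I neurons whose adaptation is a positive mixture of exponentials. We then treat power-law kernels and show what changes when the assumptions on the kernel or the PRC are relaxed.

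## 2 Results

### 2.1 Model

We use the multi-dimensional integrate-and-fire (IF) model of Schwalger and Lindner (2013), with a general adaptation kernel $\kappa$:

$$\dot v=f_0(v,\mathbf w)+\mu-a(t)+\sqrt{2D}\,\xi(t),\qquad \dot w_j=f_j(v,\mathbf w),\qquad a(t)=\sum_{t_i\le t}\kappa(t-t_i).\tag{2}$$

The functions $f_0,\dots,f_N$ are $C^2$. When $v$ reaches the threshold $v_T>0$, a spike time $t_i$ is recorded and $(v,\mathbf w)$ is reset to $(0,\mathbf w_r)$. The ISIs are $T_i=t_i-t_{i-1}$. We make three assumptions throughout.

- **(A1) Kernel.** $\kappa$ is continuous on $[0,\infty)$ and $C^2$ on $(0,\infty)$. Moreover $|\kappa(t)|+t|\kappa'(t)|+t^2|\kappa''(t)|\le K(t)$ for some bounded, non-increasing, integrable $K$.
- **(A2) Tonic firing.** There is a period $T>0$ with the following property. Let $(v_0,\mathbf w_0)$ be the noiseless solution that starts at the reset point and is driven by $a_0(t)=\sum_{j\ge0}\kappa(t+jT)$. Then $v_0<v_T$ on $[0,T)$, $v_0(T)=v_T$ and $\dot v_0(T)>0$.
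- **(A3) Noise.** $\xi$ is a non-zero, centered, stationary Gaussian noise with bounded spectral density $S_\xi(\omega)$. White noise is the case $S_\xi=1$.

We call $\kappa$ a *mixture kernel* if

$$\kappa(t)=\int_{(0,\infty)}e^{-\lambda t}\,m(d\lambda),\qquad m\ge0,\qquad 0<\int(1+\lambda^{-1})\,m(d\lambda)<\infty.\tag{3}$$

Such kernels satisfy (A1) with $K(t)=C\kappa(t/2)$. If $m$ consists of $M$ atoms, the neuron has $M$ adaptation currents with distinct time scales. The kernels $\Delta(1+t/\tau)^{-\beta}$ with $\Delta,\tau>0$ and $\beta>1$ are also mixtures.

Let $\Phi(t,t')$ be the propagator of the $(v,\mathbf w)$ dynamics linearized about $(v_0,\mathbf w_0)$. The PRC and its Laplace transform are

$$Z(t)=\frac{\Phi_{vv}(T,t)}{\dot v_0(T)},\qquad \hat Z(\lambda)=\int_0^TZ(t)e^{-\lambda t}\,dt.\tag{4}$$

Note that $Z$ is $C^1$ and $Z(T)>0$. The neuron is of *type I* if $Z\ge0$. This includes all one-dimensional models ($N=0$).

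### 2.2 General theory

Lengthening the ISI that lies $k$ steps in the past moves all spikes before it further back. The PRC converts the resulting change of $a(t)$ into a shortening of the present ISI, with gain

$$b_k=-\sum_{j\ge k}\int_0^TZ(t)\,\kappa'(t+jT)\,dt.\qquad\text{We put}\quad B(z)=1+\sum_{k\ge1}b_kz^k.\tag{5}$$

By (A1), $\sum|b_k|<\infty$. We call the oscillation *stable* if $B$ has no zero in $|z|\le1$. By Wiener's lemma we then have $1/B(z)=\sum_{j\ge0}h_jz^j$ with $\sum|h_j|<\infty$.

**Theorem 1.** *Let the oscillation be stable, and start Eq. (2) from the periodic history $t_i=iT$, $i\le0$. Put*

$$c_k=\frac1{2\pi}\int_{-\infty}^{\infty}\frac{|\hat Z(i\omega)|^2S_\xi(\omega)}{|B(e^{i\omega T})|^2}\cos(k\omega T)\,d\omega,\qquad \rho_k=\frac{c_k}{c_0}.\tag{6}$$

*Let $D\to0$ and $n\to\infty$ with $D\ln n\to0$. With probability tending to one, the neuron fires $n$ spikes. If $\bar T$ is the mean of the first $n$ ISIs, then for each $k\ge0$*

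$$\frac1{2Dn}\sum_{i=1}^{n-k}(T_i-\bar T)(T_{i+k}-\bar T)\to c_k\quad\text{in probability.}$$

*In particular, the sample SCC tends to $\rho_k$.*

All proofs not given here are in Sec. 4. From now on, "SCC" means the limit (6). For white noise it reads

$$\rho_k=\frac1\Sigma\sum_{j\ge0}h_jh_{j+k},\qquad \Sigma=\sum_{j\ge0}h_j^2,\qquad S(\theta):=1+2\sum_{k\ge1}\rho_k\cos k\theta=\frac1{\Sigma\,|B(e^{i\theta})|^2}.\tag{7}$$

One exponential current gives $B(z)=(1-\alpha\vartheta z)/(1-\alpha z)$, and Eq. (7) becomes Eq. (1). Adding a Lorentzian to $S_\xi$ in Eq. (6) gives the setting of Ramlow and Lindner (2021).

For a mixture kernel we label each time scale by its decay factor $x=e^{-\lambda T}$. Summing the series in Eq. (5) gives

$$B(z)=1+\int_{(0,1)}\frac{z}{1-xz}\,\nu(dx),\qquad \nu(dx)=\frac{\lambda x\hat Z(\lambda)}{1-x}\,m(d\lambda).\tag{8}$$

For a type I neuron, $0<\lambda\hat Z(\lambda)/(1-x)\le\max Z$. Hence $\nu$ is a non-zero positive measure with $\int\nu(dx)/[x(1-x)]<\infty$. The order parameter of Eq. (1) generalizes to

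$$\vartheta=1+\int_0^TZ(t)\,\dot a_0(t)\,dt=1-\int\frac{\nu(dx)}{x}.\tag{9}$$

We call a sequence $(\rho_k)_{k\ge1}$ *admissible* if

$$\rho_k=-\int x^{k-1}\,W(dx)\tag{10}$$

for a non-zero, finite, positive measure $W$ on $(-1,1)$ with the following two properties.

- **(W1)** $\int W(dx)/(1-x)<1/2$.
- **(W2)** Either $W$ has no mass on $(-1,0)$, or its restriction to $(-1,0]$ is a single atom at some $x_-<0$ and $\int W(dx)/x<-1$.

The sequence determines $W$, since a measure on a bounded interval is determined by its moments.

**Theorem 2.** *Let the noise be white.*

*(a) For a type I neuron with a mixture kernel, the oscillation is stable if and only if $B(-1)>0$. Its SCC is then admissible, and $W$ has a negative atom if and only if $\vartheta<0$. If $\nu$ consists of $M$ atoms $\nu_j$ at $\alpha_1<\dots<\alpha_M$, then $W$ consists of $M$ atoms at the zeros $x_j$ of $1+\sum_i\nu_i/(x-\alpha_i)$, and*

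$$x_1<\alpha_1<x_2<\dots<x_M<\alpha_M,\qquad \frac1{W(\{x_j\})}=\Sigma\,B(x_j)\sum_i\frac{\nu_i}{(x_j-\alpha_i)^2}.$$

*(b) Conversely, every admissible sequence is the SCC of a stable one-dimensional IF neuron with a mixture kernel and any prescribed period. If $W$ consists of $M$ atoms, the kernel has $M$ time scales.*

Equation (1) is the case of a single atom. However many currents are present, at most one geometric component alternates. The inequality in (W2) then restricts the signs of the SCC as follows.

**Corollary.** *Consider a stable type I neuron with white noise and a mixture kernel that is not a single exponential.*

1. *There is a $q\in\{0,1,\dots,\infty\}$ such that $\rho_k>0$ exactly at the even lags $k\le2q$. All other coefficients are negative, except that $\rho_{2q+2}$ may vanish.*
2. *If $\vartheta\ge0$, all coefficients are negative. If $\vartheta<0$, then $q=\infty$ exactly when $W$ has no mass above $|x_-|$. Every finite $q\ge1$ occurs with two time scales.*
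3. *The Hankel matrix $(-\rho_{i+j+1})_{i,j\ge0}$ is positive semidefinite, and its rank is the number of time scales. Moreover $\rho_2^2<\rho_1\rho_3$.*
4. *The interval spectrum $S(\theta)$ increases strictly on $[0,\pi]$.*

A single current allows only $q=0$ and $q=\infty$. Further currents add the patterns that alternate up to some lag and are negative from there on. An alternation can neither start late nor resume after it has stopped.

### 2.3 One-dimensional IF models

For $N=0$ we have $\dot Z=-f_0'(v_0)Z$, and hence $\frac{d}{dt}(Z\dot v_0)=-Z\dot a_0$. Since $Z(T)\dot v_0(T)=1$, Eq. (9) gives $\vartheta=Z(0)\dot v_0(0)$. This relation, found by Schwalger and Lindner for one current, therefore holds for every mixture. The alternating component is present exactly when the voltage first falls after the reset.

For the leaky IF (LIF) model, tonic firing and stability need not be assumed.

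**Theorem 3.** *Let $N=0$ and $f_0(v)=-\gamma v$ with $\gamma\ge0$. Let the noise be white, and fix $T>0$.*

*(a) For every mixture kernel there is exactly one $\mu$ for which (A2) holds with period $T$. This oscillation is stable.*

*(b) If $\kappa(t)=\Delta(1+t/\tau)^{-\beta}$ with $\beta>1$, then, with $\bar Z=\hat Z(0)/T$,*

$$\rho_k\sim-\frac{\bar Z\,\kappa(kT)}{\Sigma\,B(1)^3},\qquad k\to\infty.\tag{11}$$

*(c) Let $\kappa(t)=\Delta(1+t/\tau)^{-\beta}e^{-t/\tau_c}$ with $0<\beta<1$, and choose $\mu$ as in (a). Then the limits $\rho_k^\infty=\lim_{\tau_c\to\infty}\rho_k$ exist. With the constant $A>0$ given in Sec. 4.5,*

$$\sum_{k\ge1}\rho_k^\infty=-\frac12,\qquad \rho_k^\infty\sim-A\,k^{-(3-2\beta)}.\tag{12}$$

For $\beta>1$ the tail of the SCC copies the kernel. For $\beta<1$ the dependence is reversed, and a more slowly decaying kernel gives more rapidly decaying correlations. The exponent in Eq. (12) is that of fractionally differenced white noise (Hosking, 1981). This agrees with the view of power-law adaptation as fractional differentiation (Lundstrom et al., 2008).

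### 2.4 Other kernels and type II neurons

One might expect every decaying inhibitory current to anticorrelate the adjacent ISIs of a type I neuron. This is guaranteed only up to a sharp bound on the feedback gain.

**Theorem 4.** *Let the noise be white.*

*(a) If the neuron is of type I, $\kappa$ is non-increasing and $0<b_1<1$, then the oscillation is stable and $\rho_1<0$.*

*(b) For every $b>1$ there is a stable perfect IF neuron ($N=0$, $f_0=0$) with a smooth, non-negative, non-increasing kernel for which $b_1<b$ and $\rho_1>0$.*

Hence "mixture kernel" cannot be replaced by "non-increasing kernel" in Theorem 2.

Now keep a mixture of $M$ exponentials and white noise, but let the PRC change sign $s$ times. The bases of the geometric terms in the SCC are still zeros of $1+\sum_j\nu_j/(x-\alpha_j)$, where we drop terms with $\nu_j=0$ and reduce $M$ accordingly. A Laplace transform has no more sign changes than the function itself (Pólya and Szegő, 1976, Part V). So the sequence $\nu_1,\dots,\nu_M$ changes sign at most $s$ times. There is a real zero between any two neighboring poles whose residues have the same sign, and thus at least $M-1-s$ of the $M$ zeros are real. Whatever the number of currents, at most $\lfloor(s+1)/2\rfloor$ pairs of complex bases can occur. A type II PRC with one sign change allows at most one pair.

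## 3 Discussion

We have extended the relation between interval correlations and the PRC to general adaptation kernels. For type I neurons with white noise and mixture kernels, the possible SCCs are exactly the admissible sequences. This gives tests that involve no model parameters. A positive coefficient at an odd lag, the pattern $\rho_2<0<\rho_4$, or a non-monotonic interval spectrum rules out the whole class in the weak-noise regime.

Several tools come from earlier work. The PRC description of one interval is that of Schwalger and Lindner (2013). Linearizing with respect to all earlier spike times is familiar from the stability theory of spike-response models (Gerstner et al., 1996). Section 4.2 uses the Aronszajn–Krein formula for rank-one perturbations (Simon, 2005), and reciprocals of power series with moment coefficients go back to Kaluza (1928). Without the negative atom, the factorization in Sec. 4.3 is a discrete form of the Wiener–Hopf factorization for completely monotone jumps (Rogers, 1983; Kwaśnicki and Wszoła, 2026). The negative atom and the inequality in (W2) are what strong adaptation adds to that picture.

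The results have limits. They concern weak noise, tonic firing and purely spike-triggered adaptation, so the subthreshold currents of Shiau et al. (2015) are not covered. Theorem 1 describes records with $\ln n=o(1/D)$ and says nothing about later escapes to other attractors. Theorem 2(b) uses the LIF model, with any leak, when $W$ has no negative atom. Otherwise our construction may need a drift with positive slope, and we have not determined which of these sequences the LIF model attains.

Finally, the estimation scheme sketched by Schwalger and Lindner extends to the whole kernel. In the setting of Theorem 2, the SCC gives $|B|$ on the unit circle up to a factor. Because $B$ has no zeros in the disc and $B(0)=1$, this determines $B$, and hence $\nu$. Given $T$ and the PRC, Eq. (8) then determines $\kappa$. For $M$ currents the time constants $-T/\ln\alpha_j$ follow without the PRC, from the zeros of the function $F$ in Sec. 4.3. How well this inversion tolerates sampling errors remains to be studied.

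## 4 Material and Methods

### 4.1 The weak-noise limit: proof of Theorem 1

Put $\sigma=\sqrt{2D}$, $d_i=T_i-T$ and $X(t)=\int_0^t\xi$. The letter $C$ denotes constants that depend only on the model.

Let $\bar H_l$ be the Hölder-$\frac13$ seminorm of $X$ on $[lT,(l+3)T]$. By (A3), $\langle(X(t)-X(s))^2\rangle\le C|t-s|$. By the theorems of Kolmogorov and Fernique, the identically distributed variables $\bar H_l$ therefore have Gaussian tails. Define, through integration by parts,

$$Y(s)=-\int_0^TZ(t)\,dX(s+t).$$

This is a continuous stationary Gaussian process, and $|Y|\le C\bar H_l$ on $[lT,(l+1)T]$. Its spectral density $|\hat Z(i\omega)|^2S_\xi(\omega)$ is integrable, so its covariance function tends to zero at infinity. The density is not almost everywhere zero, because $\hat Z$ is entire and non-zero. Hence $c_0>0$.

We write $Q_k=\langle Y(0)Y(kT)\rangle$ and $Y_i=Y(t_{i-1})$. Let $H_i$ be the Hölder-$\frac13$ seminorm of $X$ on $[t_{i-1},t_{i-1}+2T]$, so that $|Y_i|\le CH_i$.

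#### 4.1.1 One interval

The numbers $e_k=\sum_{j\ge k}K(jT/2)/j$ are summable by (A1), and $|b_k|\le Ce_k$. Put $E_i=\sigma H_i+\sum_{k\ge1}e_k|d_{i-k}|$.

We claim the following for all sufficiently small $\delta\le T/4$. If $\sigma H_i\le\delta$ and $|d_j|\le\delta$ for all $j<i$, then spike $i$ occurs and

$$d_i+\sum_{k\ge1}b_kd_{i-k}=\sigma Y_i+r_i,\qquad |r_i|\le C\delta^{1/3}E_i.\tag{13}$$

Note that $E_i\le C\delta$. With $s_j=d_{i-1}+\dots+d_{i-j}$, the current before spike $i$ is $a(t_{i-1}+t)=\sum_{j\ge0}\kappa(t+jT+s_j)$. Since $|s_j|\le j\delta$, Taylor's formula and (A1) give

$$a(t_{i-1}+t)-a_0(t)=\sum_{j\ge1}\kappa'(t+jT)\,s_j+O(\delta E_i),\tag{14}$$

and the sum is $O(E_i)$, both uniformly in $t\ge0$. The integrated perturbation

$$\psi(t)=-\int_0^t[a(t_{i-1}+t')-a_0(t')]\,dt'+\sigma[X(t_{i-1}+t)-X(t_{i-1})]$$

therefore has Hölder-$\frac13$ norm $O(E_i)$ on $[0,2T]$.

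Ignore the threshold and continue both solutions to a fixed time slightly beyond $T$. By Gronwall's inequality, the deviation $\mathbf u$ from $(v_0,\mathbf w_0)$ has Hölder-$\frac13$ norm $O(E_i)$. Since the $f_j$ are $C^2$, its voltage component is

$$u_v(t)=\int_0^t\Phi_{vv}(t,t')\,d\psi(t')+O(E_i^2).$$

By (A2), $v_0$ stays a positive distance below threshold until a neighborhood of $T$, where it has positive slope. So the first passage occurs at a time $T+d_i$ with $d_i=O(E_i)$. The threshold condition reads

$$0=\dot v_0(T)\,d_i+u_v(T)+O(d_i^2+E_i|d_i|^{1/3}).$$

Thus $d_i=-\int_0^TZ\,d\psi+O(E_i^{4/3})$. Inserting Eq. (14) and exchanging the absolutely convergent sums proves Eq. (13).

#### 4.1.2 The whole record

Let $\eta=\sigma\max_{0\le l\le2n}\bar H_l$. The Gaussian tails and $D\ln n\to0$ imply that $\eta\to0$ in probability. Put $\delta=\Lambda\eta$ with a constant $\Lambda\ge1$, and extend $Y_i$ and $r_i$ by zero to $i\le0$.

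Suppose that $\eta$ is small and $|d_j|\le\delta$ for all $j<i$, where $i\le n$. Then $t_{i-1}\le2nT$, so $\sigma H_j\le\eta$ for $1\le j\le i$, and Eq. (13) holds up to index $i$. Solving it gives

$$d_i=\sum_{j\ge0}h_j\,(\sigma Y_{i-j}+r_{i-j}).\tag{15}$$

Hence $|d_i|\le C_1(\eta+\delta^{4/3})$, with $C_1\ge1$ independent of $\Lambda$. For $\Lambda=2C_1$ and small $\eta$ this is at most $\delta$. By induction, with probability tending to one, all $n$ spikes occur and $\max_i|d_i|\le\delta$.

Let $\|\cdot\|$ denote the root mean square over $1\le i\le n$. Each cell $[lT,(l+1)T]$ contains at most two spikes. So $\|H\|^2\le\frac2n\sum_{l\le2n}\bar H_l^2$, which is bounded in probability. Young's convolution inequality, applied to Eqs. (13) and (15), gives

$$\|r\|\le C\delta^{1/3}(\|d\|+\sigma\|H\|),\qquad \|d\|\le C(\sigma\|H\|+\|r\|).$$

It follows that $\|r\|/\sigma\to0$, and therefore

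$$\Bigl\|\,d_i/\sigma-\sum_jh_jY_{i-j}\Bigr\|\to0\quad\text{in probability.}\tag{16}$$

#### 4.1.3 Sampling the noise at the spike times

The spike times depend on the noise, so the averages of the $Y_i$ need an argument. Let $G(s)$ be either $Y(s)$ or $Y(s)Y(s+kT)-Q_k$. We show that $n^{-1}\sum_{0\le i<n}G(t_i)\to0$ in probability.

Fix $0<\epsilon<T/4$ and an integer $L$, and define

$$U(s)=\Bigl|\frac1L\sum_{j=0}^{L-1}G(s+jT)\Bigr|,\qquad O_l=\sup_{t\in[lT,(l+1)T],\ |u|\le2\epsilon}|G(t+u)-G(t)|.$$

Round each $t_i$ to the nearest point $t_i'$ of $\epsilon\mathbb Z$. With probability tending to one, $L\delta\le\epsilon$. The points $t_i'$ are then distinct, and $|t_{i+j}-t_i'-jT|\le2\epsilon$ for $0\le j<L$, $i+j\le n$. Averaging over all blocks of $L$ consecutive spikes gives

$$\Bigl|\frac1n\sum_{0\le i<n}G(t_i)\Bigr|\le\frac1n\sum_{s\in\epsilon\mathbb Z\cap[0,2nT]}U(s)+\frac2n\sum_{l\le2n}O_l+\frac{2L}n\max_{[0,2nT]}|G|.$$

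The last term tends to zero in probability, because $\max_{[0,T]}|G|$ has a finite second moment. The first two terms have expectation at most $C(\langle U(0)\rangle/\epsilon+\langle O_0\rangle)$.

By dominated convergence, $\langle O_0\rangle\to0$ as $\epsilon\to0$. By Wick's formula the covariance function of $G$ tends to zero at infinity, so $\langle U(0)\rangle\to0$ as $L\to\infty$. Choosing first $\epsilon$ and then $L$ proves the assertion.

The bound by $O_l$, taken for $G=Y$, also shows that $Y(t_{i+k})-Y(t_i+kT)$ tends to zero in root mean square. Thus the sample mean of $Y_i$ tends to $0$, and that of $Y_iY_{i+k}$ tends to $Q_k$.

Now truncate $h$ in Eq. (16) at an index $j_0$. By Young's inequality the error is at most $\|Y\|\sum_{j>j_0}|h_j|$. Hence the sample mean of $d_i/\sigma$ tends to zero, and its sample covariance at lag $k$ tends to $\sum_{j,l}h_jh_lQ_{k+j-l}$. This sum equals $c_k$. For white noise $Q_k=0$ when $k\ne0$, which gives Eq. (7). ∎

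### 4.2 From the kernel to the correlation pattern

The following lemma allows $B(1)=\infty$, which is needed for Theorem 3(c).

**Lemma 1.** *Let $\nu\ne0$ be a positive measure on $(0,1)$ with $\int\nu(dx)/x<\infty$, and define $B$ and $\vartheta$ from $\nu$ by Eqs. (8) and (9). Then $B$ has no zero in the closed unit disc if and only if $B(-1)>0$. In that case $\sum|h_j|<\infty$, and the sequence (7) has the form (10) with a non-zero, finite, positive $W$ that satisfies (W2) and*

$$1-2\int\frac{W(dx)}{1-x}=\frac1{\Sigma B(1)^2}.\tag{17}$$

*The negative atom is present if and only if $\vartheta<0$, and then*

$$1+\int\frac{W(dx)}x=\frac1{\Sigma\vartheta}.\tag{18}$$

*Proof.* The map $z\mapsto z/(1-xz)$ takes the unit disc to the disc with diameter $[-1/(1+x),1/(1-x)]$. Hence $\operatorname{Re}B\ge B(-1)$ on the unit disc. Conversely, if $B(-1)\le0$, then $B$ vanishes somewhere in $[-1,0)$. Assume from now on that $B(-1)>0$.

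On $L^2(\nu)$ consider the self-adjoint operator $(J\varphi)(x)=x\varphi(x)-\int\varphi\,d\nu$. Let $\tilde\nu$ be its spectral measure for the constant function $1$. The resolvent formula for a rank-one perturbation gives

$$\frac1{B(z)}=1-\int\frac z{1-xz}\,\tilde\nu(dx),\qquad\text{so that}\quad h_k=-\int x^{k-1}\tilde\nu(dx)\quad(k\ge1).\tag{19}$$

We have $J\le1$, and the quadratic form of $J$ is non-negative on the orthogonal complement of $1$. So the negative spectrum consists of at most one simple eigenvalue. A number $u<0$ is an eigenvalue exactly when $\int\nu(dx)/(x-u)=1$. Its eigenfunction $1/(x-u)$ is then not orthogonal to $1$, so $u$ is an atom of $\tilde\nu$.

As $u$ runs from $-\infty$ to $0$, this integral increases strictly from $0$ to $1-\vartheta$. At $u=-1$ it equals $1-B(-1)<1$. Thus $\tilde\nu$ has a negative atom exactly when $\vartheta<0$, and this atom lies in $(-1,0)$.

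Letting $z\uparrow1$ in Eq. (19) gives $\int\tilde\nu(dx)/(1-x)=1-1/B(1)$. Hence $\tilde\nu$ has no mass at $1$, and $\sum|h_j|<\infty$. For $k\ge1$,

$$\sum_{j\ge0}h_jh_{j+k}=-\int x^{k-1}\sum_{j\ge0}h_jx^j\,\tilde\nu(dx).$$

This is Eq. (10) with

$$W(dx)=\frac{\tilde\nu(dx)}{\Sigma\,B(x)}.\tag{20}$$

The measure is positive and finite because $B(x)\ge B(-1)>0$. Equation (17) is Eq. (7) at $\theta=0$.

Finally, let $\vartheta<0$ and send $z\to-\infty$ in Eq. (19). Monotone convergence on $[0,1)$ gives $1/\vartheta=1+\int\tilde\nu(dx)/x$. In particular, this integral converges absolutely and there is no atom at $0$. Since $\Sigma=1+\iint\tilde\nu(dx)\tilde\nu(dy)/(1-xy)$, we obtain

$$\Sigma\int\frac{W(dx)}x=\int\frac{\tilde\nu(dx)}x\Bigl[1-x\int\frac{\tilde\nu(dy)}{1-xy}\Bigr]=\frac1\vartheta-\Sigma.$$

This is Eq. (18), and it implies (W2). ∎

*Proof of Theorem 2(a).* Apply Lemma 1. Here $B(1)<\infty$, so Eq. (17) gives (W1). If $\nu$ consists of $M$ atoms, then $B(1/x)=1+\sum_i\nu_i/(x-\alpha_i)$ has one zero below $\alpha_1$ and one between any two neighboring poles. By Eq. (19) these $M$ zeros are the atoms of $\tilde\nu$. Taking residues and using Eq. (20) gives the weights. ∎

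*Proof of the Corollary.* By Eq. (19), $B$ is rational whenever $W$ has finite support, and then $\nu$ has finite support. Together with Theorem 2(a), this shows that the supports of $W$ and $\nu$ are both infinite or have the same size. Here that size is at least two.

If $\vartheta\ge0$, then $W$ lives on $[0,1)$ and charges $(0,1)$, so all $\rho_k<0$. Let $\vartheta<0$, and let $W_-$ be the mass at $x_-$. Odd lags are negative by Eq. (10). For even $k$,

$$\rho_k=W_-|x_-|^{k-1}[1-\phi(k)],\qquad \phi(k)=\frac1{W_-}\int_{(0,1)}\Bigl(\frac x{|x_-|}\Bigr)^{k-1}W(dx).$$

The function $\phi$ is convex on $[0,\infty)$, and (W2) gives $\phi(0)<1$. Hence $\phi(k)\ge1$ implies $\phi(k')>1$ for all $k'>k$. This proves item 1.

If $W$ has mass above $|x_-|$, then $\phi\to\infty$. Otherwise $\phi$ is non-increasing. For a given finite $q\ge1$, the measure $W=\frac13(\delta_{-1/4}+4^{-q}\delta_{1/2})$ satisfies (W1) and (W2), and $\phi(k)=2^{k-1-2q}$. Theorem 2(b) then completes item 2.

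The quadratic form of the Hankel matrix is $\int p^2\,dW$ on polynomials $p$, which gives item 3. For item 4, write

$$S(\theta)=1-2\int\frac{\cos\theta-x}{1-2x\cos\theta+x^2}\,W(dx).\tag{21}$$

The derivative of the integrand with respect to $\cos\theta$ is $(1-x^2)/(1-2x\cos\theta+x^2)^2>0$. This last argument applies to every admissible sequence. ∎

### 4.3 From the correlation pattern to the kernel

**Lemma 2.** *Every admissible sequence is given by Eq. (7) for a positive measure $\nu\ne0$ on $(0,1)$ with $\int\nu(dx)/[x(1-x)]<\infty$ and $B(-1)>0$. If $W$ consists of $M$ atoms, so does $\nu$.*

*Proof.* First let $W$ consist of atoms $W_j$ at $x_1<\dots<x_M$. Put

$$F(u)=1-\sum_jW_j\Bigl[\frac u{1-x_ju}+\frac1{u-x_j}\Bigr]=1-\sum_jW_j\,\frac{y-2x_j}{1+x_j^2-x_jy},\qquad y=u+\frac1u.$$

Then $F(e^{i\theta})=S(\theta)$. The function $F$ tends to $-\infty$ just to the right of each $x_j$, and to $+\infty$ just to the left. Also $F(1)>0$ by (W1). So $F$ has a zero $\alpha_j$ in each interval $(x_j,x_{j+1})$, where $x_{M+1}=1$. If $x_1<0$, then (W2) says that $F(0)<0$, and we can take $\alpha_1\in(0,x_2)$. In all cases $0<\alpha_j<1$.

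As a function of $y$, $F$ is a polynomial of degree at most $M$ divided by $\prod_j(1+x_j^2-x_jy)$. We have found $M$ distinct zeros $y=\alpha_j+1/\alpha_j$. Therefore

$$S(\theta)=\frac{\text{const}}{|B(e^{i\theta})|^2},\qquad B(z)=\prod_j\frac{1-x_jz}{1-\alpha_jz}=1+\sum_j\frac{\nu_jz}{1-\alpha_jz}.$$

Here $\nu_j=\prod_i(\alpha_j-x_i)/\prod_{i\ne j}(\alpha_j-\alpha_i)$, which is positive by interlacing. Since $|x_j|<1$, this $B$ has no zero in the closed disc. The constant is $1/\Sigma$ because $S$ has mean one.

For general $W$, keep the negative atom, if there is one. Divide $[0,1)$ into $n$ equal cells and move the mass of each cell to its barycenter. By Jensen's inequality, this does not increase the integrals in (W1) and (W2). The resulting measures therefore define admissible sequences. Let $\nu_n,B_n,\Sigma_n,\vartheta_n,S_n$ belong to them by the first part.

By Eq. (21), $S_n\ge S_n(0)\ge S(0)>0$. So $|B_n|^2\le1/[\Sigma_nS(0)]$ on the unit circle. Since $B_n(0)=1$, the maximum principle gives $1\le\Sigma_n\le1/S(0)$. It also follows that $\int\nu_n(dx)/(1-x)=B_n(1)-1$ is bounded.

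The integrals $\int\nu_n(dx)/x=1-\vartheta_n$ are bounded as well. Without a negative atom, $\vartheta_n\ge0$. With one, Eq. (18) gives $|\vartheta_n|\le|1+\int W(dx)/x|^{-1}$.

Pass to a subsequence along which $\Sigma_n$ converges and $\nu_n\to\nu$ weakly on $[0,1]$. By lower semicontinuity, $\int\nu(dx)/[x(1-x)]<\infty$. For $0<\theta\le\pi$ we have $B_n(e^{i\theta})\to B(e^{i\theta})$ and $S_n(\theta)\to S(\theta)$. Hence $S|B|^2$ is a positive constant there. In particular $B(-1)=\lim B_n(-1)$ is non-zero, hence positive. Finally $\nu\ne0$, because $S$ is not constant. ∎

### 4.4 Linear one-dimensional models

Let $f_0(v)=-\gamma v$ with any real $\gamma$, and let $\kappa$ be non-increasing. Given $T$ and a number $z_0>0$, put

$$Z(t)=z_0e^{-\gamma(T-t)},\qquad P(t)=1-\int_t^TZ\,|\dot a_0|\,dt',\qquad v_0(t)=\int_0^t\frac PZ\,dt'.\tag{22}$$

Differentiation gives $\ddot v_0=-\gamma\dot v_0-\dot a_0$. So $v_0$ solves the noiseless equation for a suitable constant $\mu$, and $\dot v_0(T)=1/z_0$. Because $P$ is non-decreasing, $\dot v_0$ changes sign at most once, from negative to positive. Thus (A2) holds, with PRC $Z$, as soon as $v_0(T)=v_T$.

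Multiplying $z_0$ by a factor and dividing $\kappa$ by the same factor leaves $P$ and $B$ unchanged and rescales $v_0$. To realize a given $B$, it therefore suffices to arrange that

$$\int_0^Te^{-\gamma t}P(t)\,dt>0.\tag{23}$$

For a mixture kernel, Eq. (8) gives

$$Z(t)\,|\dot a_0(t)|=\int\pi_\lambda(t)\,\frac{\nu(dx)}x,\tag{24}$$

where $\pi_\lambda$ is the probability density on $[0,T]$ proportional to $e^{(\gamma-\lambda)t}$.

*Proof of Theorem 2(b).* Take $\nu$ from Lemma 2 and $Z$ from Eq. (22), and define $m$ by Eq. (8). The factor $\lambda\hat Z(\lambda)/(1-x)$ lies between $\min Z>0$ and $\max Z$, so $m$ satisfies Eq. (3).

If $\vartheta\ge0$, then $P\ge P(0)=\vartheta\ge0$, and Eq. (23) holds for every $\gamma$. In general, Eq. (24) gives $1-P(t)\le(1-\vartheta)e^{\gamma t}$ for $\gamma<0$. The integral in Eq. (23) is then at least $\int_0^Te^{-\gamma t}dt-(1-\vartheta)T$. This is positive when $\gamma$ is sufficiently negative. ∎

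*Proof of Theorem 3(a).* The condition $v_0(T)=v_T$ reads

$$\frac1{z_0}\int_0^Te^{\gamma(T-t)}dt=v_T+\int_0^T\!\!\int_t^Te^{\gamma(t'-t)}|\dot a_0(t')|\,dt'\,dt.\tag{25}$$

It has a solution $z_0>0$. The corresponding $\mu$ is unique, because the voltage at time $T$ increases strictly with $\mu$.

Equation (25) implies Eq. (23). Since $e^{-\gamma t}$ is non-increasing and $P$ is non-decreasing, Chebyshev's integral inequality gives $\int_0^TP\,dt>0$.

The mean $\bar t_\lambda$ of $\pi_\lambda$ increases with $\gamma$, so it is at least its value for $\gamma=0$. With $s=\lambda T$, the inequality $\sinh s>s$ gives

$$\frac{\bar t_\lambda}T\ge\frac1s-\frac1{e^s-1}>\frac1{e^s+1}=\frac x{1+x}.$$

By Eq. (24),

$$0<\int_0^TP\,dt=T-\int\bar t_\lambda\,\frac{\nu(dx)}x<T\Bigl(1-\int\frac{\nu(dx)}{1+x}\Bigr)=T\,B(-1).$$

Lemma 1 now gives stability. ∎

### 4.5 Power-law kernels: proof of Theorem 3(b,c)

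The kernel $\Delta(1+t/\tau)^{-\beta}$ has $m(d\lambda)=\Delta\tau^\beta\lambda^{\beta-1}e^{-\lambda\tau}d\lambda/\Gamma(\beta)$. This measure is finite for all $\beta>0$, and the cutoff shifts it by $1/\tau_c$.

We have $|\dot a_0(t)|=\int\lambda e^{-\lambda t}(1-e^{-\lambda T})^{-1}m(d\lambda)$. Hence $m$ enters Eqs. (25) and (8) only through bounded continuous functions of $\lambda\ge0$. These equations therefore define $z_0$ and $\nu$ also for $\beta<1$ without a cutoff. The proof of Theorem 3(a) used only Eqs. (24) and (25), so it still gives $B(-1)>0$.

As $\tau_c\to\infty$, the measures with cutoff converge weakly to this $\nu$. The corresponding functions $B$ converge on the unit circle except at $z=1$, and they obey $|B|\ge B(-1)$. By dominated convergence, $\rho_k^\infty$ exists and is the sequence of Lemma 1 for $\nu$. It remains to analyze that sequence for $\beta\ne1$.

By Eq. (8), $\nu$ has a density $\ell(x)=(1-x)^{\beta-1}g(x)$. Here $g$ is positive and smooth on $(0,1]$, with

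$$g(1)=\bar Z\Delta(\tau/T)^\beta/\Gamma(\beta).$$

For $\beta<1$ it follows that $B(1)=\infty$, and Eq. (17) gives the sum $-1/2$.

Put $\mathcal B(u)=B(1/u)=1+\int\ell(x)\,dx/(u-x)$. We use the Plemelj–Privalov theorem (Muskhelishvili, 1953). It states that such an integral extends continuously from the upper half-plane to any open interval on which $\ell$ is Hölder continuous, with imaginary part $-\pi\ell$ there. In particular $\mathcal B(x+i0)\ne0$ on $(0,1)$. Stieltjes inversion of Eq. (19), together with Eq. (20), gives

$$\frac{W(dx)}{dx}=\frac{\ell(x)}{\Sigma\,\mathcal B(1/x)\,|\mathcal B(x+i0)|^2},\qquad 0<x<1.\tag{26}$$

If $\beta>1$, then $\ell$, extended by zero, is Hölder continuous across $x=1$. So $\mathcal B(u)\to B(1)$ as $u\to1$. The density (26) is then asymptotic to $g(1)(1-x)^{\beta-1}/[\Sigma B(1)^3]$.

If $\beta<1$, the same Hölder continuity holds for $\ell(x)-g(1)(1-x)^{\beta-1}$. Using $\int_0^\infty s^{\beta-1}(w+s)^{-1}ds=\pi w^{\beta-1}/\sin\pi\beta$, we find

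$$\mathcal B(u)=\frac{\pi g(1)}{\sin\pi\beta}\,(u-1)^{\beta-1}+O(1)$$

as $u\to1$ in the closed upper half-plane. The density (26) is then asymptotic to $(1-x)^{2-2\beta}\sin^3(\pi\beta)/[\pi^3\Sigma g(1)^2]$.

The mass of $W$ away from $x=1$ contributes exponentially little to Eq. (10). Since $\int_0^1x^{k-1}(1-x)^{p-1}dx\sim\Gamma(p)k^{-p}$, we obtain Eqs. (11) and (12), with

$$A=\frac{\Gamma(3-2\beta)\,\sin^3(\pi\beta)}{\pi^3\,\Sigma\,g(1)^2}.\qquad∎$$

### 4.6 Non-increasing kernels: proof of Theorem 4

(a) Put $b_0=1$. By Eq. (5), the numbers $p_j=b_{j-1}-b_j$, $j\ge1$, are non-negative and sum to one, and $p_1>0$. So $(1-z)B(z)=1-\sum_jp_jz^j$ vanishes in the closed disc only at $z=1$ (the Eneström–Kakeya argument). As $B(1)>1$, the oscillation is stable.

Set $\rho_{-k}=\rho_k$. By Eq. (7), $B(z)\sum_{k\in\mathbb Z}\rho_kz^k=1/[\Sigma B(1/z)]$ on the unit circle. Hence $\sum_{j\ge0}b_j\rho_{n-j}=0$ for $n\ge1$.

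Define $R_n=\sum_{|k|<n}\rho_k$ and $R_{1-n}=-R_n$ for $n\ge1$. Then $R_{n+1}-R_n=2\rho_n$ for every integer $n$, and summation by parts gives

$$R_n=\sum_{j\ge1}p_jR_{n-j},\qquad n\ge2.\tag{27}$$

We have $R_1=1$ and $R_n\to1/[\Sigma B(1)^2]\in(0,1)$, so $|R_n|$ attains its maximum. Suppose it does so at some $n\ge2$. Then Eq. (27) and $p_1>0$ force $R_n=R_{n-1}=\dots=R_1$. Hence the maximum is $1$, and $R_n>-1$ for all $n\ge1$. Since $\sum_{j\ge2}p_j=b_1>0$,

$$1+2\rho_1=R_2=p_1-\sum_{j\ge2}p_jR_{j-1}<p_1+b_1=1.$$

(b) For $0<c<1$ and small $\epsilon>0$, take

$$b_1=b_2=b_3=1+\epsilon c,\qquad b_4=\dots=b_8=1-\epsilon+\epsilon c,\qquad b_k=0\quad(k\ge9).$$

Then $(1-z)B(z)=1-z^9+\epsilon[c(z-z^9)-(z^4-z^9)]$. The eight zeros $z_l$ of $B$ are simple and lie near $e^{i\theta_l}$, where $\theta_l=2\pi l/9$ and $1\le l\le8$. The implicit function theorem gives

$$|z_l|=1+\frac\epsilon9(1-\cos\theta_l)(\chi_l-c)+O(\epsilon^2),\qquad \chi_l=\frac{1-\cos4\theta_l}{1-\cos\theta_l}.$$

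Here $\chi_{9-l}=\chi_l$, and

$$\chi_2=\frac1{4\cos^220^\circ}<\chi_4=\frac1{4\cos^240^\circ}<\chi_3=1<\chi_1.$$

For $c<\chi_2$ and small $\epsilon$, all zeros therefore lie outside the closed disc.

As $\epsilon\to0$, we have $|B'(z_l)|^2\to81/[2(1-\cos\theta_l)]$. The integral of $|B(e^{i\theta})|^{-2}$ over a small fixed neighborhood of $\theta_l$ is asymptotic to

$$\frac\pi{|B'(z_l)|^2(|z_l|-1)}\sim\frac{2\pi}{9\epsilon(\chi_l-c)},$$

while the integral over the rest of the circle stays bounded. Hence

$$\lim_{\epsilon\to0}\rho_1=\sum_l\frac{\cos\theta_l}{\chi_l-c}\Big/\sum_l\frac1{\chi_l-c}.$$

As $c\uparrow\chi_2$, this tends to $\cos80^\circ>0$. Fix $c$ close to $\chi_2$, and then $\epsilon$ so small that $\rho_1>0$ and $b_1<\min(b,2)$.

It remains to realize these coefficients. For $\gamma=0$ and $z_0=1$ in Eq. (22), Eq. (5) reduces to $b_k=\kappa(kT)$. Choose a smooth non-increasing $\kappa$ with these values and $\kappa(0)=b_1$ that is constant on each interval $[kT+T/4,(k+1)T]$. Then $P=1$ on $[T/4,T]$, and $P\ge1-b_1>-1$ elsewhere. So Eq. (23) holds, and the construction of Sec. 4.4 gives the required neuron. ∎
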